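# Convexity of the Solution Sets and of the Range for the Second-order Cone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two convexity questions for the second-order cone linear complementarity problem (SOCLCP) with an $n\times n$ matrix $M$, $n\ge3$, without any monotonicity assumption. First, we give a necessary and sufficient condition for the solution set to be convex for every vector $q$. For rational $M$ it can be tested in polynomial time, whereas the same question over the orthant is coNP-complete. Under this condition almost every feasible problem is solvable. We also show that Väliaho's theorem on sufficient matrices holds over the second-order cone with exactly one exceptional family. Second, for $n\ge4$, and among the matrices for which some $q$ is infeasible, we find all those whose range has a convex closure. In particular, a nonsingular matrix of order $n\ge4$ has a convex range if and only if it has the Q-property or belongs to one of four explicit families.

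**Key words.** SOCLCP; convex solution set; range of the SOCLCP; $J$-eigenvalue; sufficient matrix; $Q_0$-property

**AMS subject classifications.** 90C33, 15B48

## 1 Introduction

Let $K=\{x\in\mathbb R^n: x_1\ge\|(x_2,\dots,x_n)\|\}$ with $n\ge 3$, and let $J=\operatorname{diag}(1,-1,\dots,-1)$. The SOCLCP with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $x$ such that

$$x\in K,\qquad Mx+q\in K,\qquad x^\top(Mx+q)=0.\tag{1.1}$$

The *range* $\mathcal R(K,M)$ consists of the $q$ for which (1.1) is solvable. Its convex hull is the cone $\mathcal F=K-MK$ of *feasible* vectors. Thus the range is convex exactly when feasibility implies solvability (the $Q_0$-property). The Q-property means that the range is $\mathbb R^n$. We say that $M$ has the *CS property* if the solution set of (1.1) is convex, possibly empty, for every $q$.

Over the orthant these notions have a classical theory. Cottle, Pang and Venkateswaran [1] identified the CS property with column sufficiency, and showed that the CS property of $M^\top$ makes the range of $M$ convex. Väliaho [13] proved that $M$ and $M^\top$ both have the CS property if and only if $M$ has a finite handicap. Testing column sufficiency is coNP-complete [12].

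For the second-order cone, earlier results concern particular classes. Kong, Xiu and Han [5] described the solution sets of monotone problems. Yang and Yuan [14] characterized the globally uniquely solvable (GUS) property. Existence results for other classes, and for rank-one maps, appear in [6, 9].

Building on Tao [11], Yang, Zhang and Shen [15] treated pseudomonotone matrices, which they regarded as the weakest known hypothesis giving convex solution sets. They introduced $J$-eigenvalues, proved a nested-cone property, and computed the range in order to decide when it is convex. We take up both convexity questions without pseudomonotonicity. The contributions are the following.

1. We characterize the CS property (Theorem 3.1) and determine when it passes to $M^\top$ (Theorem 3.2). The boundary inequalities in Theorem 3.1 are modelled on those of [14] for the GUS property.

2. We compute the range of every nonmonotone matrix with the CS property (Theorem 4.1). A new family appears, which we call *parabolic*. For its members, $M$ and $M^\top$ have the CS property and every $q$ is strictly feasible, yet some $q$ are unsolvable. These matrices are the only exceptions to Väliaho's theorem, with the handicap defined through the automorphisms of $K$ (Theorem 3.3).

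3. For $n\ge4$ and $\mathcal F\ne\mathbb R^n$, we classify the matrices whose range has a convex closure (Theorem 4.2). For nonsingular $M$ this classifies the convex ranges other than $\mathbb R^n$ (Corollary 4.1).

The criteria of Theorems 3.1 and 4.2 can be tested in polynomial time (Corollary 4.2). When $\mathcal F=\mathbb R^n$, convexity of the range is the Q-property, which we decide only for matrices with the CS property.

Section 2 contains the preliminaries. Section 3 treats the solution sets, Section 4 treats the range, and Section 5 lists some remaining questions.

## 2 Notations and preliminary results

### 2.1 The Lorentz form

Put $[x,y]=x^\top Jy$ and $\varphi(x)=[x,x]$. A nonzero $x$ is *timelike*, *null* or *spacelike* according as $\varphi(x)$ is positive, zero or negative. Orthogonal complements and dual cones refer to $[\cdot,\cdot]$, and $K$ is self-dual. We write $e[f,\cdot]$ for the map $x\mapsto[f,x]e$. The following facts are standard.

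**Lemma 2.1.**

1. *If $x,y\in K\setminus\{0\}$, then $[x,y]\ge0$, with equality exactly when $x,y$ are proportional null vectors. Also $\varphi\le0$ on $x^\perp$.*
2. *If $w\in K$ and $[w,z]>0$, then $z+tw\in\operatorname{int}K$ for all large $t$.*
3. *Every line that meets $K$ meets $\operatorname{bd}K$.*
4. *A spacelike vector $f$ is a difference of two vectors of $\operatorname{bd}K$. The reflection $x\mapsto x-2[f,x]f/\varphi(f)$ preserves $\varphi$ and $K$.*

**Lemma 2.2** (see [8]). *If a quadratic form $\psi_1$ takes both signs, and a quadratic form $\psi_2$ is nonnegative on the zeros of $\psi_1$, then $\psi_2\ge\lambda\psi_1$ for some $\lambda\in\mathbb R$.*

### 2.2 The resolvent curve and the range

Put $A=JM$, $A^\sharp=JM^\top$ and $p=Jq$. Then $[Ax,y]=[x,A^\sharp y]$ and $[x,Ax]=x^\top Mx$. As in [15], a *$J$-eigenvalue* is an eigenvalue of $A$ that has an eigenvector in $K$. The word *simple* always means algebraically simple.

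Call $(x,y)\in K\times K$ *complementary* if $[x,y]=0$. Then $x$ solves (1.1) if and only if $(x,Ax+p)$ is complementary. By Lemma 2.1 (1), the sets $R=J\mathcal R(K,M)$ and $F=J\mathcal F$ are

$$R=K\cup(-AK)\cup\bigcup_{s>0}(s-A)\operatorname{bd}K,\qquad F=K-AK.\tag{2.1}$$

Both are semialgebraic. Hence $\operatorname{cl}R$ is convex if and only if $F\setminus R$ has measure zero. Interior points of $\mathcal F$ are called *strictly feasible*.

Write $\bar u=-A^\sharp u$. The dual cone of $F$ is $D=\{u\in K:\bar u\in K\}$, and

$$[u,y-Ax]=[u,y]+[\bar u,x].\tag{2.2}$$

For $u\in D$ and $x,y\in K$, both terms on the right are nonnegative. Finally, let $x_p(s)=(s-A)^{-1}p$.

**Lemma 2.3.** *Let $p\notin R$ and $p\in(s_0-A)K$ with $s_0>0$. Then $s_0$ lies between consecutive real eigenvalues $0\le\lambda<\lambda'$ of $A$. Both are $J$-eigenvalues, and $x_p(s)\in\operatorname{int}K$ on $(\lambda,\lambda')$.*

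*Proof.* If $s>0$ is an eigenvalue, moving along an eigenvector gives $(s-A)K=(s-A)\operatorname{bd}K\subset R$. So $s_0$ is not an eigenvalue. Let $(\lambda,\lambda')$ be the largest open subinterval of $(0,\infty)$ that contains $s_0$ and no eigenvalue. On it $x_p(s)$ avoids $\operatorname{bd}K$, and so stays in $\operatorname{int}K$.

If $\lambda'=\infty$, then $p=\lim_{s\to\infty}sx_p(s)\in K$, which is impossible. A finite cluster point of $x_p(s)$ at either endpoint would also give $p\in R$. Hence $\|x_p(s)\|\to\infty$ at both endpoints, and the cluster points of $x_p(s)/\|x_p(s)\|$ are eigenvectors in $K$. □

**Lemma 2.4.** *Let $\tau\ge0$ be a simple $J$-eigenvalue with eigenvector $w\in K$. Write $x_p(s)=c(p)w/(s-\tau)+r(s)$ with $r$ analytic at $\tau$. If $w$ is null, assume that $A^\sharp w=\tau'w$ with $\tau'<\tau$, and that $[w,p]>0$. If $\tau=0$, assume that $c(p)>0$. Then $p\in(s-A)K$ for some $s>0$.*

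*Proof.* In the null case $[w,r(\tau)]=[w,p]/(\tau-\tau')>0$. So in either case $r(\tau)+tw\in\operatorname{int}K$ for some $t$. If $c(p)=0$, then $\tau-A$ maps this vector to $p$. Otherwise let $s\to\tau$ from the side on which $c(p)/(s-\tau)\to+\infty$. □

## 3 Convex solution sets and the nested-cone property

### 3.1 The characterization of the CS property

Let $\nu=\nu(M)$ be the sum of the geometric multiplicities of the positive eigenvalues of $JM$. Note that $\nu(M^\top)=\nu(M)$.

**Theorem 3.1.** *$M$ has the CS property if and only if both of the following hold:*

(i) *$x^\top Mx\ge0$ whenever $x\in\operatorname{bd}K$ or $Mx\in\operatorname{bd}K$;*

(ii) *$\nu=1$ if the column space of $M$ meets $\operatorname{int}K$, and $\nu=0$ otherwise.*

Two complementary pairs $(x_1,y_1)$ and $(x_2,y_2)$ solve the same problem exactly when $a=x_1-x_2$ and $b=y_1-y_2$ satisfy $b=Aa$. We have

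$$[a,b]=-[x_1,y_2]-[x_2,y_1]\le0,$$

and the segment between the pairs is complementary if and only if equality holds. We call two such pairs with $[a,b]<0$ a *conflict*. Thus the CS property means that there is no conflict. This is the usual cross-complementarity criterion; compare [1, 3].

**Lemma 3.1.** *Let $b=Aa$ and $[a,b]<0$. There is a conflict in each of the following cases:*

1. *$a$ or $b$ is null;*
2. *$a$ and $b$ are timelike;*
3. *$a$ and $b$ are spacelike and $\varphi(a)\varphi(b)<[a,b]^2$;*
4. *$a$ is spacelike and $b=sa$.*

*Proof.* We may replace $(a,b)$ by $(-a,-b)$. Let $t$ be large.

(1). If $a\in\operatorname{bd}K$, take $(a,ta)$ and $(0,ta-b)$. If $b\in\operatorname{bd}K$, take $(tb,b)$ and $(tb-a,0)$.

(2). We may assume $a,-b\in K$. Take $(a,0)$ and $(0,-b)$.

(3). The quadratic $\varphi(sa-b)$ has roots $0<s_1<s_2$ and is positive between them. So we may assume that both vectors $z_i=s_ia-b$ lie in $\operatorname{bd}K$. Take $(x_i,s_ix_i)$ with $x_1=z_2/(s_2-s_1)$ and $x_2=z_1/(s_2-s_1)$.

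(4). Here $s>0$. Write $a=x_1-x_2$ with $x_i\in\operatorname{bd}K$, and take $(x_i,sx_i)$. □

Parts (1)–(3) of the next lemma belong to the theory of cross-positive matrices [10].

**Lemma 3.2.** *Assume that $[x,Ax]\ge0$ for all null $x$.*

1. *If $(s-A)a\in\operatorname{int}K$ for some $a\in K$, then $s-A$ is invertible and $(s-A)^{-1}K\subset K$.*
2. *The same conclusion holds if $A$ has no eigenvalue in $[s,\infty)$.*
3. *The largest real eigenvalue of $A$ is a $J$-eigenvalue.*
4. *A null eigenvector of either $A$ or $A^\sharp$ is an eigenvector of both.*

*Proof.* For $x\in\operatorname{bd}K$ we have $[x,(s-A)x]\le0$, and therefore

$$(s-A)x\notin\operatorname{int}K.\tag{3.1}$$

(1). By (3.1), $a\in\operatorname{int}K$. If $(s-A)z\in K$ and $z\notin K$, then $z+ta\in\operatorname{bd}K$ for some $t>0$, contrary to (3.1). So $(s-A)z\in K$ implies $z\in K$. In particular the kernel lies in $K\cap(-K)=\{0\}$.

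(2). For $e\in\operatorname{int}K$, the curve $x_e(t)$ lies in $\operatorname{int}K$ for large $t$. By (3.1) it stays there on $[s,\infty)$. Now apply (1).

(3). Let $\tau$ be that eigenvalue, and choose $e\in\operatorname{int}K$ outside $\operatorname{Im}(\tau-A)$. As $s\downarrow\tau$, the vectors $x_e(s)\in K$ are unbounded. Normalize them and pass to a limit.

(4). Such a vector $w$ minimizes $[x,Ax]$ on the smooth hypersurface of null vectors. Lagrange's rule gives $(A+A^\sharp)w\in\mathbb Rw$. □

We now obtain the nested-cone property of [14, 15] from (i) and (ii) alone.

**Proposition 3.1.** *Assume (i), (ii) and $\nu=1$, and let $\tau$ be the positive eigenvalue. Its eigenspace is spanned by some $w\in K$, and*

$$(s-A)^{-1}K\subset K\quad(s>\tau),\qquad A(A-s)^{-1}K\subset K\quad(0<s<\tau).\tag{3.2}$$

*Consequently the cones $(s-A)K$ increase as $s\downarrow\tau$, and the cones $(A-s)K$ increase as $s\uparrow\tau$. If $w$ is null, then $A^\sharp w=\tau'w$ with $\tau'=\tau$ or $\tau'<0$.*

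*Proof.* Lemma 3.2 gives $w\in K$, the first inclusion, and the number $\tau'$. This number is an eigenvalue of $A$. It is nonzero, since otherwise $\operatorname{Im}A\subset w^\perp$ would miss $\operatorname{int}K$.

Let $0<s<\tau$ and $U=A(A-s)^{-1}$. We first find $y_0\in\operatorname{int}K$ with $Uy_0\in\operatorname{int}K$. If $w$ is timelike, take $y_0=w$. Otherwise take $y_0=e+tw$ with $e\in\operatorname{int}K$ and $t$ large. This works because $[w,Ue]=\tau'[w,e]/(\tau'-s)>0$.

Suppose $UK\not\subset K$. Adding a positive multiple of $y_0$ to an offending vector gives $y\in\operatorname{int}K$ with $Uy\in\operatorname{bd}K$. With $z=(A-s)^{-1}y$, condition (i) gives $[y,Uy]=-s[z,Az]\le0$. Hence $Uy=0$, so $Ay=0$. Then $(\tau-A)y\in\operatorname{int}K$, and Lemma 3.2 (1) makes $\tau-A$ invertible, a contradiction.

The nesting follows from (3.2) and the identities $t-A=(s-A)+(t-s)I$ for $t>s>\tau$, and $A-t=(1-t/s)A+(t/s)(A-s)$ for $0<t<s<\tau$. □

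*Proof of Theorem 3.1.* **Necessity.** Condition (i) follows from Lemma 3.1 (1). By Lemma 3.1 (4), eigenvectors for positive eigenvalues lie in $\pm K$.

Suppose $\nu\ge2$. Two independent such eigenvectors span an invariant plane with a null basis $e_1,e_2\in K$. In this basis, (i) says that the restriction of $A$ and its inverse both have nonnegative off-diagonal entries. The determinant is positive, so these entries vanish. Then $(e_1,Ae_1)$ and $(e_2,Ae_2)$ form a conflict. Thus $\nu\le1$.

Suppose $\nu=0$ and $-Az\in\operatorname{int}K$. For small $s>0$ we have $(s-A)z\in K$, so $z\in K$ by Lemma 3.2 (2). Then $(z,0)$ and $(0,-Az)$ form a conflict.

Suppose finally that $\nu=1$ and $\operatorname{Im}A$ misses $\operatorname{int}K$. Write $Aw=\tau w$ with $\tau>0$ and $0\ne w\in K$. Then $w$ is null, and $\operatorname{Im}A\subset w^\perp$ by Lemma 2.1 (2). Choose $z$ with $[w,z]=1$, and put $a=z-tw$. Then

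$$[a,Aa]=[z,Az]-t\tau,\qquad\varphi(a)=\varphi(z)-2t,\qquad\varphi(Aa)=\varphi(Az)\le0.$$

For large $t$, Lemma 3.1 (1) or (3) gives a conflict.

**Sufficiency.** Consider a conflict with difference $(a,b)$. By (i), neither $a$ nor $b$ is null.

Suppose one of them is timelike. After exchanging the pairs if necessary, $a\in\operatorname{int}K$ or $-b\in\operatorname{int}K$. In the first case $y_1=0$, so $-b\in K$. In the second case $x_2=0$, so $a\in K$. Hence both $a$ and $-b$ lie in $\operatorname{int}K$. Lemma 3.2 (1) now gives $\nu=0$, although $\operatorname{Im}A$ meets $\operatorname{int}K$. This contradicts (ii).

So $a$ and $b$ are spacelike. Then all $x_i,y_i$ are nonzero, and $y_i=s_ix_i$ with, say, $0<s_1\le s_2$. Equality would make $a$ a spacelike eigenvector for a positive eigenvalue, contrary to Proposition 3.1. Therefore $s_1<s_2$, and

$$(s_2-A)a=(s_2-s_1)x_1\in K,\qquad (A-s_1)(-a)=(s_2-s_1)x_2\in K.$$

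Since $a\notin K$, the first relation and Lemma 3.2 (2) give $\nu=1$ and $s_2\le\tau$. The second relation and (3.2) then give $-b\in K$, a contradiction. □

### 3.2 $J$-eigenpairs and transposition

We call $M$ *parabolic* if it has the CS property and $Mw=M^\top w=\tau Jw$ for some $\tau>0$ and some null $w$.

**Proposition 3.2.** *Let $M$ have the CS property.*

1. *If $\nu=1$ and $M$ is not parabolic, then $\tau$ is simple. If $M$ is parabolic, then $\tau$ has one Jordan block, of odd size $k\ge3$.*
2. *If $\nu=1$ and $\operatorname{rank}M\ge2$, then $\ker A=\ker A^\sharp$, and this kernel meets $K$ only at $0$. If $\nu=1$ and $\operatorname{rank}M=1$, then $A=e[f,\cdot]$ with $e\in\operatorname{int}K$ and $f\in K$.*
3. *If $\nu=0$ and $M$ is not monotone, then $0$ is simple, $\ker A^\sharp=\mathbb Ru$ with $u\in\operatorname{int}K$, and $\ker A=\mathbb Rw$ with $w\in K$. If $w$ is null, then $A^\sharp w=\tau'w$ with $\tau'<0$.*

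*Proof.* (1). By Lemma 3.2, $A^\sharp v=\tau v$ for some nonzero $v\in K$. The eigenvalue is simple exactly when $[v,w]\ne0$, that is, when $M$ is not parabolic. Let $N/(s-\tau)^k$ be the leading term of $(s-A)^{-1}$ at $\tau$. By (3.2), both $N$ and $(-1)^{k+1}N$ map $K$ into $K$. So $k$ is odd.

(2). If the rank is at least two, $\operatorname{Im}A$ is spanned by null vectors $Ax$. Applying (i) to $x+tz$ with $z\in\ker A$ and $t\in\mathbb R$ gives $[z,Ax]=0$. Thus $\ker A=(\operatorname{Im}A)^\perp=\ker A^\sharp$, and this space is orthogonal to a timelike vector. The rank-one statement follows directly from (i) and (ii).

(3). Separating $\operatorname{Im}A$ from $\operatorname{int}K$ gives a nonzero $u\in K\cap\ker A^\sharp$. Lemma 3.2 (3) gives a nonzero $w\in K\cap\ker A$.

Suppose that $u$ can be chosen null. Then $Au=\kappa u$. If $\kappa\ne0$, applying (i) to $u/\kappa+tw$ gives $[u,w]=0$, so $u\in\mathbb Rw$ and $\kappa=0$ after all. Thus $[x,Ax]$ is constant along lines parallel to $u$. Every such line outside $u^\perp$ contains a null vector, so $M$ is monotone.

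Hence $\ker A^\sharp$ contains no null vector and is a timelike line. Simplicity follows from $[u,w]>0$. The last assertion follows from Lemma 3.2 (4) and $\nu=0$. □

**Theorem 3.2.** *Let $M$ have the CS property. Then $M^\top$ has the CS property if and only if every $w\in\operatorname{bd}K$ with $Mw=0$ also satisfies $M^\top w=0$.*

*Proof.* Suppose that $M^\top$ has the CS property and that $Aw=0$ with $w$ null. Then $\operatorname{Im}A^\sharp\subset w^\perp$, so $\nu=0$. Proposition 3.2 (3), applied to $M^\top$, shows that $M$ is monotone. Hence $M^\top w=0$.

For the converse we may assume that $M$ is not monotone. If $\nu=0$, then $\ker A$ is a timelike line, so all nonzero vectors in $\operatorname{Im}A^\sharp$ are spacelike. If $\nu=1$ and the rank is one, then $f\in\operatorname{int}K$. In both cases $M^\top$ satisfies (i) and (ii).

In the remaining case, $A$ and $A^\sharp$ have the same image $W$, are invertible on $W$, and vanish on $W^\perp$. The second half of (i) then says that $[y,(A|_W)^{-1}y]\ge0$ for null $y\in W$. This condition is unchanged when $A$ is replaced by $A^\sharp$. □

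**Remark 3.1.** The matrix $M=ab^\top$ with $0\ne a\in\operatorname{bd}K$ and $b\in\operatorname{int}K$ is pseudomonotone but violates (ii). For $q=-a$, its solution set is $\{x\in K:b^\top x=1\}\cup\{tJa:tb^\top Ja\ge1\}$, which is not convex. This case should be excluded from [15, Lemma 2.4 (2)].

**Example 3.1.** Let

$$M=\begin{bmatrix}3&-2&2\\-2&1&-2\\-2&2&-1\end{bmatrix}.$$

Then $M^\top JM=J$ and $MK=K$, so (i) holds. The matrix $JM-I$ is nilpotent of rank two, and its kernel is spanned by $w=(1,1,0)^\top$. Also $M^\top w=Jw$. Hence $M$ is parabolic. So is $M\oplus I_{n-3}$ for every $n>3$.

### 3.3 Väliaho's theorem

Let $\mathcal G$ be the group of matrices $g$ with $gK=K$ and $g^\top Jg=t^2J$ for some $t>0$. Define

$$h(M)=\sup_{g\in\mathcal G}\|(I+g^\top Mg)^{-1}\|,$$

with $h(M)=\infty$ if one of the matrices is singular. Over the orthant, with positive diagonal $g$, this supremum is finite exactly when the handicap is finite [7, Theorem 1.1].

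**Theorem 3.3.** *We have $h(M)<\infty$ if and only if $M$ and $M^\top$ have the CS property and $M$ is not parabolic.*

*Proof.* All the conditions are invariant under transposition and under $M\mapsto g^\top Mg$.

**Necessity.** The four vectors of a conflict lie in a plane that meets $\operatorname{int}K$. Move it to the plane of the first two coordinates, and use the edges of $K$ in this plane as axes. Then $a$ and $Ma$ lie in the plane, and $a_j(Ma)_j\le0$ for $j=1,2$, with at least one strict inequality.

Every positive diagonal scaling of the plane extends to a symmetric $g\in\mathcal G$. We can choose such scalings so that $g^{-1}a+gMa\to0$ while $g^{-1}a$ stays away from $0$. Hence $h(M)=\infty$.

If $M$ is parabolic, choose $a$ with $Aa=\tau a+w$. Since $k\ge3$, we have $a\in\operatorname{Im}(\tau-A)=w^\perp$, so $a$ is spacelike. Move $a$ to the last coordinate axis and $w$ to the first two coordinates. Choose $g_j\in\mathcal G$ with $g_j^\top Jg_j=J$, $g_ja=a$ and $g_j^{-1}w\to0$. Then

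$$(I+\tau^{-1}g_j^\top Mg_j)a=\tau^{-1}Jg_j^{-1}w\to0.$$

**Sufficiency.** If $M$ is monotone, then $h(M)\le1$. Assume that it is not, and suppose that $(I+g_j^\top Mg_j)a_j\to0$ for unit vectors $a_j\to a$. After rescaling, the vectors $x_j=g_ja_j$ satisfy

$$[x_j,Ax_j]=-1,\qquad\alpha_j\gamma_j\to r:=\varphi(a)^2\in[0,1],\tag{3.3}$$

where $\alpha_j=\varphi(x_j)$ and $\gamma_j=\varphi(Ax_j)$. By Lemma 2.2, $[x,Ax]\ge\lambda\varphi(x)$ for some $\lambda\ne0$. So $|\alpha_j|\ge1/|\lambda|$.

**Case I: $\nu=0$.** By Proposition 3.2 and Theorem 3.2, $\ker A=\mathbb Rw$ with $w$ timelike, and $\varphi$ is negative definite on $\operatorname{Im}A$. Evaluation at $w$ gives $\lambda<0$, so $\alpha_j>0\ge\gamma_j$. Hence $r=0$ and $Ax_j\to0$. Thus $x_j$ approaches the line $\mathbb Rw$, and $\|x_j\|^2=O(\alpha_j)$. This gives the contradiction

$$1\le\|x_j\|^2\|Ax_j\|^2=O(|\alpha_j\gamma_j|)\to0.$$

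**Case II: $\nu=1$ and $\operatorname{rank}M=1$.** Here $A=e[f,\cdot]$ with $e,f\in\operatorname{int}K$. The vectors $z_j=[f,x_j]x_j$ lie in $\{z:[e,z]=-1,\ [f,z]\ge0\}$. This set misses $\pm K$, so $\varphi$ attains a negative maximum on it. Since $\alpha_j\gamma_j=\varphi(e)\varphi(z_j)$, this contradicts (3.3).

**Case III: $\nu=1$ and $\operatorname{rank}M\ge2$.** Now $\varphi(Ax)$ takes both signs, so Lemma 2.2 also bounds $|\gamma_j|$ away from zero. Along a subsequence, $\alpha_j\to\alpha$ and $\gamma_j\to\gamma$ with $\alpha\gamma=r>0$. Lemma 3.1 (2) and (3) force $\alpha,\gamma<0$ and $r=1$. With $s=-1/\alpha$ and $y_j=(s-A)x_j$, it follows that

$$\varphi(y_j)\to0,\qquad[x_j,y_j]\to0.\tag{3.4}$$

By Lemma 2.2, every $T$ with $TK\subset K$ satisfies $\varphi(Ty)\ge\rho\varphi(y)$ for some real $\rho$. So (3.2) gives $\alpha\ge0$ if $s>\tau$, and $\gamma\ge0$ if $s<\tau$. Therefore $s=\tau$.

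Let $v\in K$ be the eigenvector of $A^\sharp$ for $\tau$. By transposing at the outset, we may assume that $v$ is timelike, or that $v$ and $w$ are both null.

Suppose $v$ is timelike. Since $y_j\in v^\perp$, (3.4) gives $y_j\to0$. Hence $x_j=t_jw+\xi_j$ with $\xi_j\to0$. If $w$ is timelike, this gives $\alpha\ge0$. If $w$ is null, then

$$[x_j,y_j]=(\tau-\tau')t_j[w,\xi_j]+o(1),\qquad\alpha_j=2t_j[w,\xi_j]+o(1),$$

so $\alpha=0$. Both conclusions are contradictions.

Suppose $v$ and $w$ are null, normalized by $[v,w]=1$. By Lemma 3.2 (4), $A=\operatorname{diag}(\tau,B,\tau')$ on $\mathbb Rw\oplus\{v,w\}^\perp\oplus\mathbb Rv$. The matrix $\tau-B$ is invertible because $\tau$ is simple. Write $x_j=t_jw+\xi_j+t'_jv$. The first limit in (3.4) gives $\xi_j\to0$, and the second then gives $t_jt'_j\to0$. Again $\alpha=0$, a contradiction. □

## 4 The range $\mathcal R(K,M)$

### 4.1 Matrices with the CS property

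For monotone $M$, every strictly feasible $q$ is solvable [2, Theorem 2.4.4], and the range is computed in [15]. The next theorem covers all other matrices with the CS property.

**Theorem 4.1.** *Let $M$ have the CS property. Unless $M$ is monotone with $\nu=0$, its range is given by Table 1. In all cases, almost every feasible $q$ is solvable. Every strictly feasible $q$ is solvable except in rows 2 and 4.*

Table 1: The range under the CS property

| Row | Matrix | $\mathcal R(K,M)$ |
|---|---|---|
| 1 | $\nu=1$, $w\in\operatorname{int}K$, not as in row 2 | $\mathbb R^n$ |
| 2 | $M=ab^\top$, $a\in\operatorname{int}K$, $0\ne b\in\operatorname{bd}K$ | complement of $\{\alpha b-ta:\alpha,t>0\}$ |
| 3 | $\nu=1$, $w\in\operatorname{bd}K$, not parabolic | $\{q:w^\top q>0\}\cup\mathbb RJw$ |
| 4 | parabolic | complement of $\{(\tau J-M)z:w^\top Jz\le0\}\setminus\mathbb RJw$ |
| 5 | $\nu=0$, not monotone | $K-MK$ |

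*Proof.* In rows 1, 3, 4 and 5 there is only one nonnegative $J$-eigenvalue, by Proposition 3.2. Lemma 2.3 therefore gives

$$(s-A)K\subset R\qquad(s>0).\tag{4.1}$$

*Rows 1 and 3.* Row 1 follows from Lemma 2.4. In row 3, that lemma covers all $p$ with $[w,p]>0$. Also $w\in D$, and (2.2) shows that all other feasible $p$ lie in $\mathbb Rw\subset K\cup(-AK)$.

*Row 2.* For $q\notin K$, let $t>0$ be the unique number with $y=q+ta\in\operatorname{bd}K$. A solution is an $x\in K$ with $x^\top y=0$ and $b^\top x=t$. It exists unless $y$ is a positive multiple of $b$.

*Row 5.* Take $u,w$ from Proposition 3.2 (3), and let $p\in F$. If $[u,p]=0$, then (2.2) gives $p\in-AK$. If $w$ is null, then $w\in D$, and $[w,p]=0$ gives $p\in K$. For all other $p\in F$, Lemma 2.4 applies with $c(p)=[u,p]/[u,w]>0$.

*Row 4.* By Proposition 3.1, the cones

$$C_+=\bigcup_{s>\tau}(s-A)K,\qquad C_-=\bigcup_{0<s<\tau}(A-s)K$$

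are convex. Let $u$ lie in the dual of either one. Letting $s\to\tau$ gives $\pm(\tau-A^\sharp)u\in K\cap w^\perp=\mathbb R_+w$. Since $k\ge3$,

$$u\in\ker(\tau-A^\sharp)^2\subset\operatorname{Im}(\tau-A^\sharp)=w^\perp.$$

Letting $s\to\infty$ gives $u\in K$ in the first case, and letting $s\to0$ gives $A^\sharp u\in K$ in the second. Either way $u\in\mathbb R_+w$. So both cones contain $\{p:[w,p]>0\}$. By (4.1), every $p\notin w^\perp$ lies in $R$.

For $p\in w^\perp$, a solution satisfies $[w,y]=\tau[w,x]$. Either $x,y\in\mathbb Rw$, which accounts for $p\in\mathbb Rw$, or $y=\tau x$ with $[w,x]>0$. Conversely, if $p=(\tau-A)z$ with $[w,z]>0$, then $z+tw\in K$ for large $t$, so $p\in R$. Since $\operatorname{Im}(\tau-A)=w^\perp$ and $\ker(\tau-A)=\mathbb Rw$, the formula follows. □

In Example 3.1, both $M$ and $M^\top$ have the CS property and $\mathcal F=\mathbb R^3$, but $q=(1,-1,-1)^\top$ is unsolvable. So the existence theorem of [1] fails over $K$, even for strictly feasible problems.

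### 4.2 Arbitrary matrices

In this subsection $M$ need not have the CS property. The leading term of the Laurent expansion

$$\varphi\big((sJ-M)^{-1}q\big)=s^{-m}\big(G(q)+O(s)\big)\qquad(s\to0)$$

defines a nonzero quadratic form $G$. For nonsingular $M$ it is $G(q)=\varphi(M^{-1}q)$. In proofs we write $G_0(p)=G(Jp)$.

**Theorem 4.2.** *Let $n\ge4$ and $\mathcal F\ne\mathbb R^n$. Then $\operatorname{cl}\mathcal R(K,M)$ is convex if and only if at least one of the following holds.*

(a) *$-MK\subset K$.*

(b) *$M=-\sigma J+ab^\top$ with $\sigma\ge0$, where either $b\in K$, or $a$ and $b$ are spacelike and*
$$4\sigma^2-4\sigma[a,b]+\varphi(a)\varphi(b)\le0.\tag{4.2}$$

(c) *There is no simple positive $J$-eigenvalue, and $G\ge0$ on $\mathcal F$.*

(d) *There is a simple positive $J$-eigenvalue $\tau$, with eigenvector $w$. Moreover $M^\top w\ne0$, or $JM$ has an eigenvalue in $(0,\tau)$, or $G\le0$ on $\mathbb R^n$.*

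The hypothesis $\mathcal F\ne\mathbb R^n$ means that $D\ne\{0\}$. We need two lemmas.

**Lemma 4.1.** *Let $D\ne\{0\}$, and let $\tau>0$ be a $J$-eigenvalue with eigenvector $w\in K$. Then $w$ is null, $D=\mathbb R_+w$, and $A^\sharp w=\tau'w$ with $\tau'\le0$. There is no other positive $J$-eigenvalue.*

*If $\tau$ is not simple, then for some $k\ge1$*

$$\varphi(x_p(s))=(s-\tau)^{-2k}\big(G_\tau(p)+O(s-\tau)\big),\tag{4.3}$$

*where the quadratic form $G_\tau$ is nonpositive and not identically zero on $w^\perp$.*

*Proof.* For $u\in D$ we have $\tau[u,w]+[\bar u,w]=0$. Both terms must vanish, which proves the first part.

Choose a null $e$ with $[w,e]=1$. Write $x=\xi w+z+\eta e$ with $z\in\{w,e\}^\perp$, so that $\varphi(x)=2\xi\eta+\varphi(z)$. In these coordinates $A$ is block upper triangular with diagonal blocks $\tau,B,\tau'$.

If $\tau$ is not simple, then $(s-B)^{-1}$ has a pole of some order $k\ge1$ at $\tau$. For $x=x_p(s)$, the coordinate $\eta$ is regular there. The poles of $z$ and $\xi$ have orders at most $k$ and $k+1\le2k$. For $p\in w^\perp$ we have $\eta=0$, and $\varphi$ is negative definite in $z$. This proves (4.3). □

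**Lemma 4.2.** *Under (b), $F\setminus R$ has measure zero. If $\sigma>0$, then $R=F$.*

*Proof.* Write $A=-\sigma I+e[f,\cdot]$ with $e=Ja$ and $f=Jb$. We may assume that $e,f\ne0$. Let $p\in F$, put $z(t)=p+te$, and let $T=\{t:z(t)\in K\}$. This is a closed interval different from $\mathbb R$. Feasibility gives $x,y\in K$ with

$$y+\sigma x=z(t_0),\qquad t_0=[f,x].$$

Suppose $\sigma=0$, so that $f\in K$. If $p\notin K$, then $t=\min T>0$. Unless $p\in\operatorname{span}(e,f)$, the vector $tz(t)/[f,z(t)]$ is a solution.

Now let $\sigma>0$, and put $\pi(t)=t(\sigma t-[f,z(t)])$. If $t\in T$ and $\pi(t)=0$, then $0$ or $z(t)/\sigma$ is a solution. If $t$ is an endpoint of $T$ and $\pi(t)\le0$, then $\sigma t=\theta[f,z(t)]$ for some $\theta\in[0,1]$, and $\theta z(t)/\sigma$ is a solution. Every boundary point of $\{t\in T:\pi(t)\le0\}$ is of one of these two kinds. So it suffices to show that this set is nonempty.

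We have $\pi(t_0)=-[f,x][f,y]$, which settles the case $f\in K$.

In the other case $T$ is compact, because $e$ is spacelike. Reflecting $x$ as in Lemma 2.1 (4) and pairing with $y$ gives $\varphi(f)[x,y]\le2[f,x][f,y]$. Also $\varphi(z(t_0))\ge2\sigma[x,y]$. Therefore the function

$$\psi(t)=4\sigma\pi(t)+\varphi(f)\varphi(z(t))$$

satisfies $\psi(t_0)\le0$. Its coefficient of $t^2$ is the left side of (4.2), so $\psi$ is concave. Hence $\psi\le0$ at an endpoint of $T$, where $\psi=4\sigma\pi$. □

*Proof of Theorem 4.2.* **Sufficiency.** Under (a) we have $R=F=K$. Case (b) is Lemma 4.2.

Assume (c), and fix a nonzero $u\in D$. For $p\in\operatorname{int}F$ and $s>0$, (2.2) gives $[su+\bar u,x_p(s)]=[u,p]>0$. So $x_p(s)$ lies in $K$ whenever it is timelike.

Almost every $p\in F$ has $G_0(p)>0$, and then $x_p(s)\in\operatorname{int}K$ for small $s>0$. If such a $p$ is not in $R$, Lemma 2.3 keeps the curve in $\operatorname{int}K$ up to a positive $J$-eigenvalue $\tau$, which is not simple. Unless $G_\tau(p)=0$, (4.3) shows that the curve is also timelike just beyond $\tau$. Lemma 2.3 would then give a second positive $J$-eigenvalue, contrary to Lemma 4.1.

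Assume (d), and let $[w,p]>0$ with $p\notin R$. By Lemmas 2.3, 2.4 and 4.1, the numbers $0$ and $\tau$ are consecutive real eigenvalues, $0$ is a $J$-eigenvalue, and $G_0(p)\ge0$. A nonzero $d\in K\cap\ker A$ has $[w,d]>0$ and $\tau'[w,d]=0$, so $M^\top w=0$. Thus only the last alternative in (d) can hold, and $p$ lies in the set $\{G_0=0\}$ of measure zero.

**Necessity.** Assume that $\operatorname{cl}R=\operatorname{cl}F$. We use freely that $(\lambda-A)K$ has measure zero for each real eigenvalue $\lambda$.

**Case I: there is a simple positive $J$-eigenvalue $\tau$.** Suppose that (d) fails. Then $\tau'=0$, and there is an open set of $p$ with $[w,p]>0$ and $G_0(p)>0$. For such $p$,

$$\varphi(x_{p-tw}(s))=\frac{2[w,p]\,(\rho(s)-t)}{s(s-\tau)},\qquad\rho(s)=\frac{s(s-\tau)\varphi(x_p(s))}{2[w,p]}.$$

The function $\rho$ is negative near $0$, and bounded near $\tau$ and near $\infty$. There is no eigenvalue in $(0,\tau)$. Near an eigenvalue greater than $\tau$, the function $\rho$ is bounded above. Otherwise an unbounded sequence of timelike vectors $x_p(s)$ would produce another $J$-eigenvalue.

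Thus $\rho$ is bounded above on $(0,\infty)$. For all large $t$, the curve $x_{p-tw}$ therefore avoids $\operatorname{bd}K$, and $p-tw\notin K$. Since $A$ is singular, (2.1) and Fubini's theorem give $F\setminus R$ positive measure. This contradiction proves (d).

**Case II: there is no such eigenvalue, and $D=\mathbb R_+u$.** Suppose that (c) fails. Choose $e$ with $[u,e]>0$ and $G_0(e)<0$. Almost every $p\in u^\perp$ has the following properties:

- $p\notin\operatorname{span}(u,Au)$;
- $G_\tau(p)<0$, if a positive $J$-eigenvalue $\tau$ exists;
- $p\notin\pm AK$, if $A$ is nonsingular.

For the last property, (2.2) shows that $AK\cap u^\perp$ is then at most a ray.

After changing the sign of $p$ if necessary, the rational function $[x_p(s),x_e(s)]$ is nonpositive for small $s>0$. Also $\varphi(x_p(s))\le0$, because $x_p(s)$ is orthogonal to $su+\bar u\in K\setminus\{0\}$. Hence there is $\delta>0$ such that

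$$\varphi(x_{p+\varepsilon e}(s))<0\qquad(0<s<\delta,\ \varepsilon>0).$$

We claim that, for small $\varepsilon>0$, this curve also avoids $K$ for $s\ge\delta$. Otherwise $x_j=x_{p+\varepsilon_je}(s_j)\in K$ with $\varepsilon_j\to0$ and $s_j\to s\in[\delta,\infty]$. There are three possibilities.

- If $s=\infty$, then $p\in K\cap u^\perp\subset\mathbb Ru$.
- If $s<\infty$ and $x_j$ is bounded, then $p=(s-A)x$ with $x\in K$, and (2.2) gives $x\in\mathbb Ru$.
- If $s<\infty$ and $x_j$ is unbounded, then $s=\tau$, and (4.3) makes $x_j$ spacelike for large $j$.

Each is impossible, which proves the claim.

For small $\varepsilon$ we also have $p+\varepsilon e\notin K$, and $p+\varepsilon e\notin-AK$ if $A$ is nonsingular. By (2.1) and Fubini's theorem in $(p,\varepsilon)$, the set $F\setminus R$ has positive measure. This contradiction proves (c).

In the remaining cases $\dim D\ge2$. Then $D$ contains a timelike vector $u_0$, and there is no positive $J$-eigenvalue. Put

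$$F_0=\operatorname{cl}\big((K\cap\ker A)-AK\big).$$

Suppose that $y_j-Ax_j\to p$ with $(x_j,y_j)$ complementary. By (2.2) with $u_0$, we may assume that $y_j\to y$. If $p\notin R$, then $\|x_j\|\to\infty$. A limiting direction $d$ of $x_j$ lies in $K\cap\ker A$, and $[d,y]=0$ gives $y\in\mathbb R_+d$. Consequently

$$\operatorname{cl}R\subset R\cup F_0,\qquad\text{and $R$ is closed if }K\cap\ker A=\{0\}.\tag{4.4}$$

**Case III: $\dim D\ge2$ and $\operatorname{cl}(AK)$ contains a line $L$ through $0$.** We claim that $F_0=\operatorname{cl}F$. The cone $\operatorname{cl}F$ is neither a half-space nor $\mathbb R^n$, so it is the convex hull of its boundary. If the claim fails, there is thus a boundary point $p\notin F_0$, and a nonzero $u\in D$ with $[u,p]=0$.

By (4.4), the line $p+L$ lies in $(R\cap u^\perp)\setminus F_0$. A solution at a point of this set has $y\ne0$, so (2.2) gives $x,y\in\mathbb R_+u$. Hence $p+L$ lies in the cone generated by $u$ and $-Au$. Such a cone contains no line that misses the origin. This proves the claim.

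For $d\in K\cap\ker A$ and $x\in K$, we have $(s-A)(d/s+x)\to d-Ax$ as $s\downarrow0$. Apply this to the vertices of a simplex around a given $p\in\operatorname{int}F_0$. It follows that $p\in(s-A)K$ for all small $s>0$. Therefore $G_0(p)\ge0$, and (c) holds.

**Case IV: $\dim D\ge2$ and $\operatorname{cl}(AK)$ contains no line.** If $\operatorname{rank}A\le1$, then $A=e[f,\cdot]$ with $f\in K$, so (b) holds. Assume that $\operatorname{rank}A\ge2$.

A nonzero $d\in K\cap\ker A$ would give $\{0\}\ne A(d^\perp)\subset\operatorname{cl}(AK)$, by Lemma 2.1 (2). Hence $K\cap\ker A=\{0\}$. So $AK$ is closed, and $R=F$ by (4.4). If $K\subset-AK$, then (c) holds. We may therefore assume that neither $K$ nor $-AK$ contains the other.

Let $\Sigma=\{u\in\operatorname{bd}K:u_1=1\}$, a sphere of dimension $n-2\ge2$. Call a subset of $\Sigma$ *thin* if it lies in finitely many subspheres of codimension at least two, points included. The complement of a closed thin set is connected and dense. We proceed in four steps.

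*Step 1: the form $\varphi(\bar u)$ changes sign on $\Sigma$.* Since $K\cap\ker A=\{0\}$, the image of $A^\sharp$ meets $\operatorname{int}K$. We can thus perturb $u_0$ so that $u_0,\bar u_0\in\operatorname{int}K$.

The cone $C=\{u:\bar u\in K\}$ is the dual of $-AK$, so $C\not\subset K$. Joining $u_0$ to a point of $C\setminus K$ shows that

$$O=\{u\in\Sigma:\bar u\in\operatorname{int}K\}$$

is nonempty. Since $K\not\subset C$, some $u\in\Sigma$ has $\bar u\notin K$. As $\Sigma\setminus\ker A^\sharp$ is connected, $\bar u$ must be spacelike somewhere on it.

*Step 2: the eigenvectors of $AA^\sharp$ in $\Sigma$ form a thin set.* Otherwise $AA^\sharp-\lambda I$ has rank at most one for some $\lambda$. This operator is self-adjoint for $[\cdot,\cdot]$, so $\varphi(\bar u)=\lambda\varphi(u)\pm[c,u]^2$ for some $c$. That contradicts Step 1.

*Step 3: $A$ is a rank-one perturbation of a negative scalar.* Let $E=\{u\in\Sigma:0\ne\bar u\in\operatorname{bd}K\}$. If $u\in E$ and $\bar u\notin\mathbb Ru$, then (2.2) gives

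$$R\cap u^\perp=\mathbb R_+u\cup\mathbb R_+(-A\bar u).$$

This set is convex, so $A\bar u\in\mathbb Ru$. By Step 2, every point of $E$ outside a thin set is therefore an eigenvector of $A^\sharp$ with a negative eigenvalue.

The boundary of $O$ lies in $E\cup\ker A^\sharp$. By Step 1 it separates $\Sigma$, so it is not thin. Hence $A^\sharp=-\sigma I$ on a hyperplane $e^\perp$, with $\sigma>0$ and $e$ spacelike. Equivalently, $A=-\sigma I+e[f,\cdot]$ for some $f$. If $f\in\pm K$, then (b) holds.

*Step 4: if $f$ is spacelike, then (4.2) holds.* Put $e'=2\sigma f-\varphi(f)e$. On $\Sigma$ we have $\varphi(\bar u)=-[e,u][e',u]$. By Step 1, $e$ and $e'$ are independent, and hence so are $f$ and $e'$.

For $u\in\Sigma\cap e'^\perp$,

$$\bar u=\sigma\big(u-2[f,u]f/\varphi(f)\big).$$

Thus $u\in E$, and $u$ is an eigenvector of $A^\sharp$ only if $[f,u]=0$. By Step 3, $\Sigma\cap e'^\perp$ is thin, so $e'$ is not spacelike. Since

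$$\varphi(e')=\varphi(f)\big(4\sigma^2-4\sigma[e,f]+\varphi(e)\varphi(f)\big),$$

we obtain (4.2). □

**Corollary 4.1.** *Let $n\ge4$ and let $M$ be nonsingular. Then $\mathcal R(K,M)$ is convex if and only if $M$ has the Q-property or one of the following holds:*

1. *$-MK\subset K$;*
2. *$K\subset-MK$;*
3. *$M$ has the form (b) of Theorem 4.2;*
4. *$Mw=\tau Jw$ and $M^\top w=\tau'Jw$ for a null vector $w$, where $\tau'<0<\tau$ and $\tau$ is a simple eigenvalue of $JM$.*

*Proof.* The range is convex in cases 1 and 2, and in case 3 by Lemma 4.2. In case 4, take $w\in K$. Then $w\in D$, and Lemmas 2.3, 2.4 and 4.1 together with (2.2) give $R=\{p:[w,p]>0\}\cup\mathbb Rw$.

Conversely, if the range is convex and is not $\mathbb R^n$, apply Theorem 4.2. Condition (c) places the convex set $-A^{-1}\operatorname{int}F$ inside $K\cup(-K)$. This set contains $\operatorname{int}K$, so it lies in $K$, and case 2 holds. Condition (d) gives case 4, by Lemma 4.1. □

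**Corollary 4.2.** *For rational $M$, the CS property can be decided in polynomial time. If $n\ge4$ and $\mathcal F\ne\mathbb R^n$, so can the convexity of $\operatorname{cl}\mathcal R(K,M)$.*

*Proof.* Real solvability of a fixed number of rational quadratic equations is decidable in polynomial time [4]. Inequalities are handled by slack variables. This covers (i), the column-space test in (ii), condition (a), and the sign conditions on $G$. The form $G$ is computed from $\operatorname{adj}(sJ-M)$.

In (b), $-\sigma$ is an eigenvalue of multiplicity at least $n-1$, and so is rational. The remaining conditions are rank, multiplicity and sign computations at the real roots of the characteristic polynomial of $JM$. □

## 5 Concluding remarks and future topics

The $J$-eigenvalue and the nested cones found in [15] for pseudomonotone matrices already follow from convexity of the solution sets. With that hypothesis alone, the closure of the range is convex. The parabolic matrices show where the theory departs from the orthant: they are the only failures of Väliaho's theorem. They are also the only matrices that have the CS property together with their transposes and yet leave a strictly feasible problem unsolvable.

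Three questions are not settled here. The first is the analogue of Theorem 4.2 for $n=3$, where finite sets can separate the circle $\Sigma$. The second is to decide which singular matrices in Theorem 4.2 have a range that is itself convex. The third is whether, over every symmetric cone, the CS property of $M$ and $M^\top$ makes almost every feasible problem solvable.
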